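# What the Autocorrelation Parameters of a Dependent Tailfree Process Learn from Smooth Baselines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autoregressive dependent tailfree process links the baseline distributions of successive years through autocorrelation parameters, whose posterior is read as evidence about temporal dependence. This paper derives the large-sample behavior of that posterior. We assume a fixed number of years, $n$ uncensored observations per year without covariates, fixed centering distributions, true densities that are smooth and positive relative to them, and a tree of depth $\log_2n+O(1)$. With one autocorrelation per level, a gamma prior on the precision and explicit nondegeneracy conditions, the levels fall into five phases, separated at the fractions $1/4$, $1/3$, $2/5$ and $1/2$ of the depth. The posterior concentrates successively at an explicit interior value, at its sign, at a second sign that can oppose the first, at independent random signs, and at zero. With one autocorrelation shared by all levels, the posterior concentrates on an explicit interval, but need not converge.

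**Keywords:** Dependent processes, Tailfree processes, Hyperparameters, Marginal likelihood, Phase transitions

## 1 Introduction

A tailfree prior builds a distribution by repeatedly splitting probability between the two halves of an interval. Dependent versions were developed by Jara and Hanson (2011) and Trippa et al. (2011). For the baselines of a temporally stratified proportional hazards model, Hanson et al. (2012) introduced the autoregressive dependent tailfree process (ARDTFP), in which the logit of each split follows a Gaussian autoregression over the years.

The autocorrelations are given priors and are interpreted. In their simulation, Hanson et al. (2012) use a single parameter $\kappa$. In their breast cancer analysis they use one parameter $\kappa_l$ for each level $l$, and test independent stratification by checking whether the credible intervals contain zero. Their support theorem does not say what these parameters estimate. We ask this question when the true baselines are smooth and the sample size in each year grows.

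The closest earlier results concern other hyperparameters or correctly specified processes. Szabó et al. (2013) and Karvonen et al. (2020) study the estimated scale of a Gaussian prior when the true function is fixed. Rousseau and Szabó (2017) locate general hyperparameters among the values giving a nearly optimal contraction rate, which does not distinguish values that affect only constants. Velandia et al. (2017) prove asymptotic normality for the cross-correlation of a bivariate Gaussian process observed under its own law. Hvarfner et al. (2026) discuss the difficulty of estimating such a correlation from few observations. Following Berk (1966), Yang and Zhu (2018) and Huggins and Miller (2023) show that a posterior can choose at random between two equally wrong finite-dimensional models. We know of no limit theorem for the dependence parameters of a tailfree process.

In this paper both specifications are analyzed, for uncensored data without covariates and with fixed centering distributions. A random choice between $\kappa_l=1$ and $\kappa_l=-1$ occurs at a positive fraction of all levels, for every smooth truth considered, with no tie having to be assumed. It is one of five phases. A shared $\kappa$ comes very close to having an estimand, but a small periodic term can prevent convergence.

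Section 2 states the results and Section 3 gives the approximations behind them. Section 4 contains examples, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 The model and the results

### 2.1 The setting

There are $J\ge2$ years, with $J$ fixed. In each year $n$ event times are sampled independently from that year's distribution. We transform the times by the centering distribution function of their year, which is fixed and continuous. All partitions then consist of dyadic subintervals of $[0,1]$. Let $g_j$ be the true density of the transformed times in year $j$.

Level $l\in\{1,\dots,M\}$ splits each of $k=k_l=2^{l-1}$ intervals $B_\epsilon$, called nodes. In year $j$, the conditional probability of the left half of $B_\epsilon$ has logit $2\zeta_{\epsilon j}$. Under the ARDTFP with logistic link and precision $c$, the vectors $\zeta_\epsilon\in\mathbb R^J$ are independent given the hyperparameters, and
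$$\zeta_\epsilon\sim N_J(0,\sigma^2R_{\kappa_l}),\qquad \sigma^2=\frac1{2c\rho(l)},\qquad R_\kappa=(\kappa^{|j-j'|})_{j,j'}.$$
Below level $M$, mass is spread uniformly. We write $\zeta^0_{\epsilon j}$ for the half logits of the true density $g_j$. The following are assumed throughout.

**(A1)** Each $g_j$ is positive and twice continuously differentiable on $[0,1]$.

**(A2)** $\rho(l)=l^p$ for some $p>0$, and $2^M\asymp n$.

Hanson et al. (2012) take $p=2$, recommend a depth satisfying (A2), and give $c$ a gamma prior. We allow $c$ to be fixed, in which case we set $b=0$. Alternatively, $c$ has a gamma prior with rate $\tau$, independent of the autocorrelations, and we set $b=1/2$.

Let $N_{\epsilon j}$ count the observations of year $j$ in $B_\epsilon$, and let $S_{\epsilon j}$ be the count in its left half minus the count in its right half. Superscripts $o$ and $e$ denote sums over odd and even years.

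### 2.2 One autocorrelation for each level

With $s_j=g_j'/g_j$ and integrals over $[0,1]$, define
$$Q_\pm=\sum_{j=2}^J\int(s_j\mp s_{j-1})^2,\qquad \kappa^\circ=\frac{\sqrt{Q_-}-\sqrt{Q_+}}{\sqrt{Q_-}+\sqrt{Q_+}},$$
$$D=\int\frac{(g^o)'(g^e)'}{g^o+g^e},\qquad V=\int\frac{g^og^e}{(g^o+g^e)^2},\qquad T_l=\sum_{\epsilon}\frac{2S^o_\epsilon S^e_\epsilon}{N^o_\epsilon+N^e_\epsilon}.$$
Here and below, $\sum_\epsilon$ runs over the nodes of level $l$.

**Definition 1.** *The posterior concentrates at $y_l$ on the range $(a,a')$ if, for all $\delta,\vartheta>0$,*
$$\Pi\left(|\kappa_l-y_l|>\vartheta\text{ for some }l\text{ with }n^{a+\delta}\le k_l\le n^{a'-\delta}\mid\text{data}\right)\to0$$
*in probability. Signs are asymptotically independent on the range if, for each $\delta>0$, their joint law over these levels is within $o(1)$ in total variation of the stated product law.*

The following theorem is proved in Appendix B.

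**Theorem 1.** *Assume (A1)–(A2), and let the $\kappa_l$ have independent uniform priors on $(-1,1)$.*

*(i) If $c$ has a gamma prior and $Q_\pm>0$, the posterior concentrates at $\kappa^\circ$ on $(0,1/4)$.*

*(ii) If $Q_\pm>0$ and $Q_+\ne Q_-$, it concentrates at $\operatorname{sign}\kappa^\circ$ on $(b/2,1/3)$.*

*(iii) If $D\ne0$, it concentrates at $\operatorname{sign}D$ on $(1/3,2/5)$.*

*(iv) It concentrates at $\operatorname{sign}T_l$ on $(2/5,1-b)$, and these are asymptotically independent fair signs.*

*(v) If $c$ has a gamma prior, it concentrates at $0$ on $(1/2,1)$.*

*Moreover, if $D\ne0$, it concentrates at $\operatorname{sign}T_l$ on the whole range $(1/3,1-b)$. These signs are asymptotically independent and are positive with probabilities*
$$\Phi\left(\frac{D}{16\sqrt V}\,\frac n{k_l^{5/2}}\right),\tag{1}$$
*where $\Phi$ is the standard normal distribution function.*

The phases arise from three scales. A true half logit has size $1/k$, its sampling error has size $(k/n)^{1/2}$, and its prior standard deviation is about $c^{-1/2}$. Under a gamma prior, the posterior places $c$ near $n^{1/2}$. The scales therefore cross at $k=n^{1/4}$, $n^{1/3}$ and $n^{1/2}$.

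Between $n^{1/4}$ and $n^{1/2}$ the prior is too diffuse. A single level can shrink it only by making $R_{\kappa_l}$ nearly singular, which either sign achieves. Beyond $n^{1/3}$ the choice is made by $T_l$, whose mean has order $n/k^2$ and whose standard deviation has order $k^{1/2}$. These balance at $k=n^{2/5}$, as in chi-square testing against Lipschitz alternatives (Ingster and Suslina 2003).

### 2.3 One autocorrelation for all levels

Define
$$\mathcal E_\pm=\sum_{l=1}^\infty\rho(l)\sum_\epsilon\sum_{j=2}^J(\zeta^0_{\epsilon j}\mp\zeta^0_{\epsilon,j-1})^2,\qquad \kappa^\star=\frac{\sqrt{\mathcal E_-}-\sqrt{\mathcal E_+}}{\sqrt{\mathcal E_-}+\sqrt{\mathcal E_+}},$$
and $\bar{\mathcal E}=(\sqrt{\mathcal E_+}+\sqrt{\mathcal E_-})^2/4$. Let $G_\kappa(u)$ be the matrix with entries $\{g_j(u)g_{j'}(u)\}^{1/2}\kappa^{|j-j'|}$. For $r\in\mathbb Z$, put
$$\omega_r=\frac{2\pi r}{\log2},\qquad \mu_r(\kappa)=\int_0^1\operatorname{tr}\left\{G_\kappa(u)^{1+\mathrm i\omega_r}\right\}du .$$
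The next result is proved in Appendix C.

**Theorem 2.** *Assume (A1)–(A2) and $Q_\pm>0$. Let $c$ have a gamma prior, and let $\kappa_l\equiv\kappa$ have a fixed prior with full support in $(-1,1)$.*

*(i) The posterior probability of*
$$|\kappa-\kappa^\star|\le10^{-5}\,(1+\tau/\bar{\mathcal E})^{1/2}$$
*tends to one in probability.*

*(ii) If $\mu_1'(\kappa^\star)\ne0$, there is no probability measure on $[-1,1]$ to which the posterior of $\kappa$ converges weakly in probability.*

## 3 The marginal likelihood

In this section we collect the approximations used for both theorems. They are proved in Appendix A.

The likelihood is the product over all nodes of
$$L_\epsilon(\zeta)=\exp\sum_j(S_{\epsilon j}\zeta_j-N_{\epsilon j}\log\cosh\zeta_j).$$
Let $\lambda_\epsilon(\kappa,c)=\log\mathrm E\,L_\epsilon(\zeta)$, where $\zeta\sim N_J(0,\sigma^2R_\kappa)$, and set
$$\Delta_l(\kappa,c)=\sum_\epsilon\{\lambda_\epsilon(\kappa,c)-\log L_\epsilon(\zeta^0_\epsilon)\}.$$
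The posterior of the hyperparameters is proportional to their prior times $\exp\sum_l\Delta_l(\kappa_l,c)$.

Write $m=n/k$, $x=m\sigma^2$ and $v=1-\kappa^2$. Then $\det R_\kappa=v^{J-1}$ and $\zeta'R_\kappa^{-1}\zeta=q_\kappa(\zeta)/v$, where
$$q_\kappa(\zeta)=v\zeta_1^2+\sum_{j=2}^J(\zeta_j-\kappa\zeta_{j-1})^2.$$
Taylor's formula gives, for $u\in B_\epsilon$,
$$\zeta^0_{\epsilon j}=-s_j(u)/(4k)+O(k^{-2}).\tag{2}$$
Hence $Q_l(\kappa)=k^{-1}\sum_\epsilon q_\kappa(4k\zeta^0_\epsilon)$ is bounded, and converges uniformly as $l\to\infty$ to $Q(\kappa)=\int q_\kappa(s(u))\,du$. We have $Q(\pm1)=Q_\pm$. If both values are positive, $Q$ is bounded away from zero on $[-1,1]$. Set
$$\mathcal E_l(\kappa)=\rho(l)\sum_\epsilon(\zeta^0_\epsilon)'R_\kappa^{-1}\zeta^0_\epsilon=\frac{\rho(l)Q_l(\kappa)}{16kv}.$$

Fix $\delta\in(0,1/10]$ and $\gamma\in(0,1/100]$. Let $\mathcal C_n=[n^{1/2-\gamma},n^{1/2+\gamma}]$ under a gamma prior, and $\mathcal C_n=\{c\}$ otherwise. The letter $C$ denotes varying positive constants, and $\tilde O$ hides powers of $\log n$. Bounds hold for large $n$, uniformly in the stated levels, in $\kappa$ and in $c\in\mathcal C_n$. "With high probability" means with true probability tending to one.

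Let $\mathcal F_l$ be generated by the counts $N_{\epsilon j}$ of level $l$. Given $\mathcal F_l$, the $S_{\epsilon j}$ of that level are independent, and each is a sum of $N_{\epsilon j}$ independent signs with mean $\tanh\zeta^0_{\epsilon j}$. Call the counts *typical* if
$$\Big|N_{\epsilon j}-n\int_{B_\epsilon}g_j\Big|\le\sqrt m\log^2n\quad\text{for all }\epsilon,j.$$
Typical counts are $\tilde O(m)$, and are of exact order $m$ if $m\ge n^\delta$. Let $\Omega_n$ be the event that, at every level, the counts are typical and
$$|S_{\epsilon j}-N_{\epsilon j}\tanh\zeta^0_{\epsilon j}|\le\sqrt{N_{\epsilon j}}\log n\quad\text{for all }\epsilon,j.$$
By the inequalities of Bernstein and Hoeffding, $\Pr(\Omega_n^c)$ decreases faster than any power of $n$.

### 3.1 The precision parameter

**Lemma 1.** *(a) For a nonrandom set $\mathcal L$ of levels and a nonrandom finite measure $\pi$ on the hyperparameters, $\int\exp(\sum_{l\in\mathcal L}\Delta_l)\,d\pi\le n\|\pi\|$ with probability at least $1-1/n$.*

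*(b) For $0<y\le1$,*
$$\Delta_l\ge-\tfrac12yJn\sigma^2-c\,\mathcal E_l(\kappa)-\tfrac12Jk\log(1/y).$$

*(c) Under the priors of either theorem, $\Pi(c\in\mathcal C_n\mid\text{data})\to1$ in probability.*

### 3.2 The coarse levels

Put $t=c\rho(l)/(8k^2)$ and $H=n^{1-\delta}/k^3$.

**Lemma 2.** *There is $\beta_0>0$ such that the following hold on $\Omega_n$ for $k\le n^{1/3-\delta}$.*

*(a) If $t/v\le\beta_0H$, then, with $d_l=\tilde O(1)$ not depending on $\kappa$,*
$$\frac{\Delta_l}k=d_l-\frac{J-1}2\log v-\frac t{2v}\{Q_l(\kappa)+o(1)\}+o(1).$$

*(b) If $t/v>\beta_0H$ and $Q_l(\kappa)\ge q_0$ for a fixed $q_0>0$, then $\Delta_l/k\le-H/C$.*

*(c) In all cases, $\Delta_l/k\le C\log^2n$.*

### 3.3 The fine levels

Let $w_{\epsilon j}=S_{\epsilon j}/\sqrt{N_{\epsilon j}}$, with $0/0=0$. Call a node *regular* if $\max_j|w_{\epsilon j}|\le2\log n$. On $\Omega_n$, every node of a level with $k\ge n^{1/3}$ is regular. With $\mathbf N_\epsilon=\operatorname{diag}(N_{\epsilon j})$, define
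$$A_\epsilon=\sigma^2\mathbf N_\epsilon^{1/2}R_\kappa\mathbf N_\epsilon^{1/2},\qquad P_\epsilon=A_\epsilon(I+A_\epsilon)^{-1},$$
$$\lambda^G_\epsilon=-\tfrac12\log\det(I+A_\epsilon)+\tfrac12w_\epsilon'P_\epsilon w_\epsilon,\qquad \psi(z)=\log(1+z)-\frac z{1+z}.$$
Since $\psi'(z)=z/(1+z)^2$, we have
$$0\le\psi(z)\le\min\{z^2/2,\log(1+z)\},\qquad 0\le z\psi'(z)\le\min\{1,2\psi(z)\}.\tag{3}$$

**Lemma 3.** *Let $k\ge n^{1/3}$.*

*(a) Always $\lambda_\epsilon\ge\lambda^G_\epsilon$. If $m\ge n^\delta$, the counts are typical and the node is regular, then $\lambda_\epsilon-\lambda^G_\epsilon=\tilde O\{(x\wedge1)^2/m\}$.*

*(b) With high probability,*
$$\sum_\epsilon\lambda^G_\epsilon=-\tfrac12\sum_\epsilon\operatorname{tr}\psi(A_\epsilon)+\tilde O\{(x\wedge1)(\sqrt k+n/k^2)\}.$$

## 4 Illustrations

### 4.1 A steady trend

The simulation of Hanson et al. (2012) uses ten years and a two-component mixture with weights linear in time. An analogue satisfying (A1) mixes the densities $2u$ and $2(1-u)$:
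$$g_j(u)=1+\alpha(2j-11)(2u-1),\qquad j=1,\dots,10,\quad0<\alpha<1/9.$$
As $\alpha\to0$, $Q_-/Q_+\to960/36$, so $\kappa^\circ$ tends to about $0.68$. On the other hand, $g^o+g^e=10$ and $(g^e)'=-(g^o)'=10\alpha$, so $D=-10\alpha^2$. For small fixed $\alpha$ and a gamma prior on $c$, the five limits are
$$\kappa^\circ\approx0.68,\qquad+1,\qquad-1,\qquad\text{independent fair signs},\qquad0.$$
Thus a monotone trend produces a band of levels at which the posterior is sure that the splits reverse every year.

### 4.2 Unrelated years

Draw $g_1,\dots,g_J$ independently from any law on densities satisfying (A1). Theorem 1(iv) applies to each realization. By dominated convergence, with probability tending to one, the equal-tailed 95% credible intervals exclude zero at all levels with $n^{2/5+\delta}\le k_l\le n^{1-b-\delta}$. A test that rejects independence when some interval excludes zero therefore rejects these independent baselines with probability tending to one.

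### 4.3 A shared autocorrelation without a limit

Let $J=2$ and $g_j(u)=1+\alpha j(2u-1)$. Uniformly over nodes, $\zeta^0_{\epsilon j}=-\alpha j\{1+O(\alpha)\}/(2k)$. As $\alpha\to0$, it follows that $\mathcal E_-/\mathcal E_+\to9$, that $\kappa^\star\to1/2$, and that
$$\mu_1'(\kappa^\star)\to(1+\mathrm i\omega_1)\{(3/2)^{\mathrm i\omega_1}-(1/2)^{\mathrm i\omega_1}\}.$$
The limit is nonzero because $\log_23$ is not an integer. Hence Theorem 2(ii) applies for all small $\alpha>0$.

## 5 Concluding remarks

For smooth baselines, a level-specific autocorrelation partly acts as a smoothing parameter, and a sharp posterior need not indicate temporal dependence. Sharing one autocorrelation across levels and learning the precision gives a more interpretable summary. Up to the error in Theorem 2, it compares the differences of consecutive logits with their sums.

The proofs use the factorization of the likelihood over nodes. Censoring, regression effects, frailties and random centering parameters are not covered. The breast cancer analysis of Hanson et al. (2012) has all of these and uses $M=4$, so our theorems do not contradict its findings. We have also described only the transition at $2/5$. The behavior at the other boundaries remains open.

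## Appendix A: Proofs of the lemmas

### Proof of Lemma 1

Parts (a) and (c) use the standard likelihood ratio method (see Ghosal and van der Vaart 2017).

(a) Given $\mathcal F_l$, $e^{\Delta_l}$ is the likelihood ratio of the level's differences $S_{\epsilon j}$ under the model against the truth. It is $\mathcal F_{l+1}$-measurable and has conditional mean one. Any product over levels thus has mean one. Apply Fubini's theorem and Markov's inequality.

(b) Apply Jensen's inequality after changing the law of $\zeta$ to $N_J(\zeta^0_\epsilon,y\sigma^2R_\kappa)$. The Kullback–Leibler divergence of this law from the prior is at most
$$c\rho(l)(\zeta^0_\epsilon)'R_\kappa^{-1}\zeta^0_\epsilon+\tfrac12J\log(1/y).$$
Since $(\log\cosh)''\le1$, the mean of $\log L_\epsilon$ under it is at least $\log L_\epsilon(\zeta^0_\epsilon)-\frac12y\sigma^2\sum_jN_{\epsilon j}$. Sum over nodes.

(c) Only the gamma case needs proof. Restrict to $c\in[\sqrt n,2\sqrt n]$ and all $|\kappa_l|\le1/2$. Part (b) with $y=1$ shows that the normalizing constant of the posterior is at least $\exp\{-\tilde O(\sqrt n)\}$. By (a), the unnormalized mass of $c>n^{1/2+\gamma}$ is at most $\exp(-n^{1/2+\gamma}/C)$ with high probability.

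For $c<n^{1/2-\gamma}$, take a level with $k\asymp n^{1/2+\gamma/2}$, so that $x\ge n^{\gamma/3}$. Consider the law of the counts under the model with any such $c$ and any autocorrelations. Given typical counts at this level, its nodes are independent. The probability of $|\zeta_{\epsilon1}|\le m^{-1/2}\log^2n$ is at most $x^{-1/2}\log^2n=o(1)$. For other values of $\zeta_{\epsilon1}$, Chebyshev's inequality shows that the node is regular with probability $o(1)$.

The model therefore gives $\Omega_n$ probability at most $e^{-k}$. Consequently the unnormalized mass of $c<n^{1/2-\gamma}$, multiplied by $1_{\Omega_n}$, has true expectation at most $e^{-k}$. Markov's inequality completes the proof. ∎

### Proof of Lemma 2

The function $\log L_\epsilon$ is concave, and its gradient at $\zeta^0_\epsilon$ is $O(\sqrt m\log n)$. On the unit ball about $\zeta^0_\epsilon$, its Hessian lies between $-CmI$ and $-mI/C$. Hence
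$$\log\frac{L_\epsilon(\zeta^0_\epsilon+\xi)}{L_\epsilon(\zeta^0_\epsilon)}\le C\sqrt m\,|\xi|\log n-\frac mC\min(|\xi|^2,|\xi|).\tag{A.1}$$
The right side is at most $C\log^2n$, which proves (c). Integrating (A.1), and using the lower Hessian bound on a ball of radius $m^{-1/2}$, gives
$$\log\left\{\int L_\epsilon\Big/L_\epsilon(\zeta^0_\epsilon)\right\}=\tilde O(1).$$

Let $\nu_\epsilon=L_\epsilon/\int L_\epsilon$, and let $U_\epsilon$ be the ball about $\zeta^0_\epsilon$ of radius $n^{-\delta/2}/k$. Its squared radius times $m$ is $H\ge n^{2\delta}$. By (A.1), both the integral and the supremum of $\nu_\epsilon$ outside $U_\epsilon$ are at most $e^{-H/C}$.

On $U_\epsilon$, the prior density is
$$\phi(\zeta)=(2\pi\sigma^2)^{-J/2}v^{-(J-1)/2}\exp\left[-\frac t{2v}\{q_\kappa(4k\zeta^0_\epsilon)+o(1)\}\right].\tag{A.2}$$
We have $\lambda_\epsilon=\log\int L_\epsilon+\log\int\phi\nu_\epsilon$, and the complement of $U_\epsilon$ contributes at most $e^{-H/C}$ to $\int\phi\nu_\epsilon$. If $t/v\le\beta_0H$ with $\beta_0$ small, this is negligible relative to the infimum of (A.2). Summing over nodes proves (a).

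In case (b), the numbers $q_\kappa(4k\zeta^0_\epsilon)$ are bounded, so a fixed positive fraction of them exceed $q_0/2$. At those nodes (A.2) is at most
$$n^C(t/v)^{(J-1)/2}e^{-q_0t/(8v)}\le e^{-H/C}.$$
Each of them contributes at most $-H/C$ to $\Delta_l$. Every other node contributes at most $C\log^2n$. ∎

### Proof of Lemma 3

(a) Put $z=\mathbf N_\epsilon^{1/2}\zeta\sim N_J(0,A_\epsilon)$ and $L^G=\exp(w_\epsilon'z-|z|^2/2)$. Then $\lambda^G_\epsilon=\log\mathrm EL^G$. Since $0\le y^2/2-\log\cosh y\le y^4/12$, we have $L_\epsilon\ge L^G$. Under the further assumptions, also $\log(L_\epsilon/L^G)\le C|z|^4/m$.

On $|z|\le(x\wedge1)^{1/2}\log^2n$, this bound is $\tilde O\{(x\wedge1)^2/m\}$. On $|z|>\log^2n$,
$$\log L_\epsilon\le C|z|\log n-C^{-1}\min(|z|^2,\sqrt m|z|)\le-C^{-1}\log^4n.$$
The region between these two is empty unless $x<1$. It then has probability at most $e^{-\log^4n/C}$, and $L_\epsilon\le e^{C\log^2n}$ on it. The last two regions are negligible because $\mathrm EL^G\ge n^{-C}$ and $(x\wedge1)^2/m\ge n^{-C}$.

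(b) We use a concentration bound that is needed again in Appendix B. Condition on typical counts. Suppose that $f_\epsilon(S_\epsilon;\kappa,c)$ vanishes at irregular nodes, is $n^C$-Lipschitz in $(\kappa,c)$, and is $\tilde O(\beta)$ on a set of hyperparameters. Here $\beta$ is either $x\wedge1$ or $n^{-\gamma}$. Apply Hoeffding's inequality on a sufficiently fine net of that set, of polynomial size. Outside an event of probability $n^{-2}$, uniformly on the set,
$$\sum_\epsilon\{f_\epsilon-\mathrm E(f_\epsilon\mid\mathcal F_l)\}=\tilde O(\beta\sqrt k).\tag{A.3}$$

Take $f_\epsilon=w_\epsilon'P_\epsilon w_\epsilon$ at regular nodes, noting that $\|P_\epsilon\|=\tilde O(x\wedge1)$. By (2),
$$\mathrm E(w_\epsilon'P_\epsilon w_\epsilon\mid\mathcal F_l)=\operatorname{tr}P_\epsilon+\tilde O(\|P_\epsilon\|m/k^2).$$
Since $|w_\epsilon|^2\le Jn$, the restriction to regular nodes changes this mean by less than any power of $1/n$. Finally, $\log\det(I+A_\epsilon)-\operatorname{tr}P_\epsilon=\operatorname{tr}\psi(A_\epsilon)$. A union bound over levels completes the proof. ∎

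## Appendix B: Proof of Theorem 1

We may assume $\delta\le1/10$, and we take $\gamma=\delta/10$. Given $c$, the posterior density of $\kappa_l$ is proportional to $e^{\Delta_l}$. By Lemma 1(c), it suffices to bound each exceptional conditional posterior probability by $o(1/M)$, uniformly in $c\in\mathcal C_n$. We work on the high-probability events above.

Expanding the quadratic form gives
$$\frac{q_\kappa(\zeta)}v=-\sum_{j=2}^{J-1}\zeta_j^2+\frac{q_1(\zeta)}{2(1-\kappa)}+\frac{q_{-1}(\zeta)}{2(1+\kappa)}.\tag{B.1}$$
For $a_\pm>0$ and $\hat\kappa=(a_--a_+)/(a_-+a_+)$, we also have
$$\frac{a_+^2}{2(1-\kappa)}+\frac{a_-^2}{2(1+\kappa)}=\frac{(a_++a_-)^2}4\left\{1+\frac{(\kappa-\hat\kappa)^2}{1-\kappa^2}\right\}.\tag{B.2}$$

### Part (i)

Here $t\ge n^\delta$ and $H/t\to\infty$. Lemma 2(a) gives
$$\Delta_l=-\frac{kt}2\,\frac{Q(\kappa)}v\{1+o(1)\}.$$
Values of $\kappa$ covered by Lemma 2(b) have $\Delta_l/(kt)\to-\infty$ uniformly. By (B.1)–(B.2), $Q(\kappa)/v$ has a well-separated minimum at $\kappa^\circ$. Comparison with a small fixed interval about $\kappa^\circ$ bounds the posterior probability of $|\kappa-\kappa^\circ|>\vartheta$ by $Ce^{-kt/C}$.

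### Part (ii)

Here $n^{-1}\le t\le n^{-\delta}$. Put $y=t/v$. Up to a term $\tilde O(1)$ free of $\kappa$, Lemma 2(a) expresses $\Delta_l/k$ as
$$\tfrac12(J-1)\log y-\tfrac12y\{Q(\kappa)+o(1)\}+o(1).\tag{B.3}$$
Values covered by Lemma 2(b) are negligible because $H\ge n^{2\delta}$.

The function $\chi(q)=\frac12\max_{y>0}\{(J-1)\log y-yq\}$ is continuous and strictly decreasing. Suppose that $Q_+<Q_-$, the other case being symmetric, and put $\beta=\{\chi(Q_+)-\chi(Q_-)\}/3$.

For small $\vartheta$, (B.3) is at most $\chi(Q_-)+\beta$ on $\kappa\le-1+\vartheta$. It tends to $-\infty$ uniformly on $|\kappa|\le1-\vartheta$, where $y\to0$. It is at least $\chi(Q_+)-\beta$ when $\kappa>0$ and $y$ lies in a small fixed interval about $(J-1)/Q_+$. This last set has prior probability at least $t/C$. Hence $\kappa<1-\vartheta$ has posterior probability at most $Cne^{-\beta k}$.

### Parts (iii) and (iv), and formula (1)

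Let $n^{1/3+\delta}\le k\le n^{1-b-\delta}$. Then $m\ge n^\delta$ and $n^{\delta/2}\le x\le Cn$.

*Step 1: concentration near $\pm1$.* Lemma 3 gives
$$\sum_\epsilon\lambda_\epsilon=-\tfrac12\sum_\epsilon\operatorname{tr}\psi(A_\epsilon)+\tilde O(kn^{-\delta}).$$
The matrix $R_\kappa$ is within $Cv$ of one of the rank-one matrices $R_{\pm1}$, and $\|R_\kappa^{-1}\|\le C/v$. Thus the $J-1$ smallest eigenvalues of $A_\epsilon$ have exact order $xv$, while the largest has exact order $x$. By (3),
$$\psi(xv/C)-Cv\le\operatorname{tr}\psi(A_\epsilon)-\psi(\operatorname{tr}A_\epsilon)\le C(xv)^2.$$
The term $\psi(\operatorname{tr}A_\epsilon)$ does not depend on $\kappa$.

If $xv>n^{-\gamma}$, the left side is at least $n^{-2\gamma}/C$. Indeed, either $v\le x^{-1/2}=o(n^{-2\gamma})$, or $xv>x^{1/2}\to\infty$. If $xv\le1/n$, the right side is $O(n^{-2})$, and this set has prior probability at least $n^{-3}$. Therefore
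$$\Pi(xv>n^{-\gamma}\mid c,\text{data})\le n^3\exp(-kn^{-2\gamma}/C).\tag{B.4}$$

*Step 2: the odds between the two signs.* Let $\kappa>0$ and $xv\le n^{-\gamma}$. Define
$$f_\epsilon=\lambda_\epsilon(\kappa,c)-\lambda_\epsilon(-\kappa,c)-\frac{2S^o_\epsilon S^e_\epsilon}{N^o_\epsilon+N^e_\epsilon}$$
at regular nodes, and $f_\epsilon=0$ otherwise.

By the resolvent identity, $P_\epsilon(\pm\kappa)$ is within $C(xv+1/x)$ of the orthogonal projection on the vector $((\pm1)^j\sqrt{N_{\epsilon j}})_j$. The quadratic form of this projection at $w_\epsilon$ is $(S^o_\epsilon\pm S^e_\epsilon)^2/(N^o_\epsilon+N^e_\epsilon)$. Also, $\det(I+A_\epsilon)$ is even in $\kappa$. Lemma 3(a) now gives $f_\epsilon=\tilde O(n^{-\gamma})$.

Reversing the signs of $S_{\epsilon j}$ in all even years interchanges $\lambda_\epsilon(\kappa,c)$ and $\lambda_\epsilon(-\kappa,c)$, and so reverses the sign of $f_\epsilon$. The same holds for the odd years. Given the counts, let $\mathrm E_*$ be expectation under fair splits. Let $\Lambda^o$ and $\Lambda^e$ be the likelihood ratios of the true splits against fair splits in the odd and even years. The two symmetries and Pinsker's inequality give
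$$\mathrm E(f_\epsilon\mid\mathcal F_l)=\mathrm E_*\{f_\epsilon(\Lambda^o-1)(\Lambda^e-1)\}=\tilde O(n^{-\gamma}m/k^2).$$

To apply (A.3), we check the Lipschitz condition. The derivative of $\mathrm EL_\epsilon(\zeta)$ along a path $\Sigma$ of covariance matrices is $\frac12\mathrm E\operatorname{tr}(\dot\Sigma\nabla^2L_\epsilon)$, and $\|\nabla^2L_\epsilon\|\le Cn^2L_\epsilon$. Hence $\lambda_\epsilon$ is $Cn^2$-Lipschitz in $(\kappa,c)$. With high probability, uniformly in the present range,
$$\Delta_l(\kappa,c)-\Delta_l(-\kappa,c)=T_l+\tilde O\{n^{-\gamma}(\sqrt k+n/k^2)\}.\tag{B.5}$$

*Step 3: the distribution of $T_l$.* Given typical counts, $T_l$ is a sum of $k$ independent terms. They have bounded third moments, since each is at most $C|w_\epsilon|^2$ in absolute value. By (2) and Riemann approximation, for some $\delta'>0$,
$$\mathrm E(T_l\mid\mathcal F_l)=\frac n{8k^2}\{D+O(n^{-\delta'})\},\qquad\operatorname{Var}(T_l\mid\mathcal F_l)=4k\{V+O(n^{-\delta'})\}.$$
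The Berry–Esseen theorem gives a conditional normal approximation with error $O(k^{-1/2})$.

Suppose that $D\ne0$ or $k\ge n^{2/5+\delta}$. Then, outside an event of polynomially small probability,
$$|T_l|\ge n^{-\gamma/2}(\sqrt k+n/k^2).\tag{B.6}$$
If $n/k^2\le n^{\gamma/4}\sqrt k$, this follows from the normal approximation. Otherwise $D\neq0$, and it follows from Chebyshev's inequality. The prior is symmetric, so (B.4)–(B.6) prove concentration at $\operatorname{sign}T_l$.

In the same cases, $\Pr(T_l>0\mid\mathcal F_l)$ equals (1) up to a polynomially small error. For $D\ne0$ this uses $\sup_z|\Phi(z(1+y))-\Phi(z)|=O(|y|)$ as $y\to0$. The signs at earlier levels are $\mathcal F_l$-measurable. Coupling one level at a time therefore gives asymptotic independence, since there are only $O(\log n)$ levels.

For $k\ge n^{2/5+\delta}$, (1) is $1/2+O(n^{-\delta})$. For $k\le n^{2/5-\delta}$ and $D\ne0$, it is within $o(1/M)$ of $1\{D>0\}$. This proves (iii), (iv) and the final assertion.

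### Part (v)

Here $x\le n^{-\delta/2}$, $x\sqrt k\ge n^{\delta/4}$, $n/(k^3x)\le n^{-1/4}$ and $m\ge n^\delta$. Lemma 3 and $\psi(z)=z^2/2+O(z^3)$ give
$$\sum_\epsilon\lambda_\epsilon=-\frac{\sigma^4}4\sum_\epsilon\sum_{j,j'}N_{\epsilon j}N_{\epsilon j'}\kappa^{2|j-j'|}+o(kx^2).$$
The main term falls below its value at $\kappa=0$ by an amount of exact order $kx^2\kappa^2$. Thus $|\kappa|>\vartheta$ has posterior probability at most $Ce^{-kx^2/C}$, and $kx^2\ge n^{\delta/2}$. ∎

## Appendix C: Proof of Theorem 2

### A periodic function

For $X>0$, define
$$\Psi(X,\kappa)=\frac1X\sum_{i\in\mathbb Z}2^i\int_0^1\operatorname{tr}\psi\{2^{-i}XG_\kappa(u)\}\,du,$$
so that $\Psi(2X,\kappa)=\Psi(X,\kappa)$. Dyadic sums of this kind are known to have very small periodic fluctuations (Flajolet et al. 1995). Integration by parts and the beta integral give
$$F(\omega):=\int_0^\infty\psi(z)z^{-2-\mathrm i\omega}dz=\frac{\pi\omega}{(1+\mathrm i\omega)\sinh\pi\omega},\qquad F(0)=1.$$
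Apply Poisson summation to $y\mapsto e^{-y}\psi(e^y)$, for each eigenvalue of $G_\kappa(u)$. This yields
$$\Psi(X,\kappa)=\frac1{\log2}\sum_{r\in\mathbb Z}F(\omega_r)\mu_r(\kappa)X^{\mathrm i\omega_r}.\tag{C.1}$$
Now $\mu_0=J$ for every $\kappa$, and $|\mu_r|\le J$. Since $\pi\omega_1>28.47$,
$$\left|\frac{\log2}J\Psi(X,\kappa)-1\right|\le2\sum_{r\ge1}\frac\pi{\sinh\pi\omega_r}<6\times10^{-12}.\tag{C.2}$$

Let $\mathcal E=\sum_{l\ge1}\mathcal E_l$ and $W=\tau+\mathcal E$. By (B.1)–(B.2), $W$ is strictly convex, tends to infinity at $\pm1$, and satisfies
$$W(\kappa)-W(\kappa^\star)\ge\bar{\mathcal E}(\kappa-\kappa^\star)^2,\qquad W(\kappa^\star)\le\tau+\bar{\mathcal E}.\tag{C.3}$$
Put $\rho_n=(\frac12\log_2n)^p$ and $Z_n=n/(2\rho_n)$. For $Z>0$, define
$$\Gamma_Z(X,\kappa)=\tfrac12X\Psi(X,\kappa)+\frac{ZW(\kappa)}X,\qquad\Gamma^*_Z(\kappa)=\min_X\Gamma_Z(X,\kappa),\qquad\Gamma^{**}_Z=\min_\kappa\Gamma^*_Z(\kappa).$$
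Then $\Gamma^{**}_{Z_n}\asymp\sqrt{Z_n}$. We first prove that, for each $\vartheta>0$,
$$\Pi\{\Gamma^*_{Z_n}(\kappa)>(1+\vartheta)\Gamma^{**}_{Z_n}\mid\text{data}\}\to0\quad\text{in probability}.\tag{C.4}$$

### Proof of (C.4)

Choose $\beta>0$ with $(1-\beta)(1+\vartheta)>(1+\beta)^2$. Take $\delta=1/10$ and write $X=Z_n/c$. By Lemma 1(c), we may restrict to $c\in\mathcal C_n$ with $\gamma$ as small as we wish.

*Central levels.* Call a level central if $n^{0.4}\le k\le n^{0.6}$. For every $k\ge n^{0.4}$, on $\Omega_n$,
$$\sum_\epsilon\log L_\epsilon(\zeta^0_\epsilon)=\tilde O(\sqrt m+n/k^2)=\tilde O(n^{0.3}).\tag{C.5}$$
By Lemma 3, a central level has $\Delta_l=-\frac12\sum_\epsilon\operatorname{tr}\psi(A_\epsilon)+\tilde O(n^{0.3})$. For $u\in B_\epsilon$, the ordered eigenvalues of $A_\epsilon$ are those of $G_\kappa(u)$ multiplied by
$$\frac Xk\,\frac{\rho_n}{\rho(l)}\{1+o(1)\}.$$
The ratio $\rho_n/\rho(l)$ is bounded over the central levels. For fixed $K$ and large $n$, it is $1+O(\gamma)$ when $k/X\in[1/K,K]$.

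By (3), the levels outside this window contribute $O(X\log K/K)$, both to the central sum and to the series defining $X\Psi$. Inside the window, (3) converts relative errors in the eigenvalues into relative errors of the same order in $\psi$. Taking $K$ large and $\gamma$ small gives
$$-\tfrac12(1+\beta)X\Psi(X,\kappa)\le\sum_{\text{central}}\Delta_l\le-\tfrac12(1-\beta)X\Psi(X,\kappa).\tag{C.6}$$

*The numerator.* Choose a fixed $l_0$ such that $Q_{l_0}$ is bounded away from zero and $\sum_{l\le l_0}\mathcal E_l\ge(1-\beta/2)\mathcal E$ for all $\kappa$. This is possible because $\mathcal E_l\le C\rho(l)2^{-l}/v$ and $\mathcal E\ge1/(Cv)$.

If $v\ge n^{-1/10}$, Lemma 2(a) gives $\sum_{l\le l_0}\Delta_l\le-(1-\beta)c\,\mathcal E(\kappa)$. If $v<n^{-1/10}$, use Lemma 2(a)–(b) at level $l_0$ and Lemma 2(c) at the earlier levels. This gives $\sum_{l\le l_0}\Delta_l\le-n^{0.55}$. In both cases, on the set in (C.4),
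$$\sum_{l\le l_0}\Delta_l+\sum_{\text{central}}\Delta_l-\tau c\le-(1-\beta)(1+\vartheta)\Gamma^{**}_{Z_n}.$$
Apply Lemma 1(a) to all remaining levels, with $\pi$ equal to $e^{\tau c}$ times the prior restricted to $\mathcal C_n$. This measure has mass at most $n^C$. The unnormalized posterior mass of the set is therefore, with high probability, at most
$$n^C\exp\{-(1-\beta)(1+\vartheta)\Gamma^{**}_{Z_n}\}.$$

*The denominator.* For $k<n^{0.4}$, Lemma 1(b) with $y=1/n$ gives $\Delta_l\ge-c\,\mathcal E_l-\tilde O(n^{0.4})$. For $k>n^{0.6}$, we have $x=\tilde O(n^{0.51}/k)$. Lemma 3, (3) and (C.5) then give $\Delta_l\ge-\tilde O(n^{0.42})$. Together with (C.6),
$$\sum_l\Delta_l-\tau c\ge-(1+\beta)\Gamma_{Z_n}(X,\kappa)-n^{0.45}.$$

Let $(X_n,\kappa_n)$ minimize $\Gamma_{Z_n}$. By (C.2), $\kappa_n$ stays in a compact subset of $(-1,1)$, and $c_n=Z_n/X_n\asymp\sqrt{Z_n}$. By continuity and periodicity, $\Gamma_{Z_n}\le(1+\beta)\Gamma^{**}_{Z_n}$ for $c\in[c_n,c_n+1]$ and $\kappa$ in an interval of fixed length about $\kappa_n$. The prior probability of that interval is bounded below. The normalizing constant is thus at least
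$$n^{-C}\exp\{-(1+\beta)^2\Gamma^{**}_{Z_n}-n^{0.45}\}.$$
The choice of $\beta$ now gives (C.4).

### Part (i)

By (C.2), the ratio of $\Gamma^*_Z(\kappa)^2$ to $2JZW(\kappa)/\log2$ is within $6\times10^{-12}$ of one. Taking $\vartheta=10^{-11}$ in (C.4) shows that the posterior concentrates on
$$\{\kappa:W(\kappa)\le(1+10^{-10})W(\kappa^\star)\}.$$
By (C.3), this compact subset of $(-1,1)$ lies in the stated interval.

### Part (ii)

Suppose that the posterior converges, and let $\bar\kappa$ be in the support of the limit. By the preceding paragraph, $|\bar\kappa|<1$.

We have $Z_n\to\infty$ and $Z_{n+1}/Z_n\to1$. Hence, for every $Z>0$, there are a subsequence and integers $i_n$ along which $4^{-i_n}Z_n\to Z$. Since $\Gamma^*_{4Z}=2\Gamma^*_Z$, continuity and (C.4) show that $\bar\kappa$ minimizes $\Gamma^*_Z$ for every $Z$.

Let $(X_Z,\bar\kappa)$ minimize $\Gamma_Z$. At this point the first-order conditions are
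$$\Psi+X\partial_X\Psi=2ZW/X^2,\qquad\partial_\kappa\Psi=-2ZW'/X^2.$$
The first shows that different values of $Z$ give different $X_Z$. Consequently
$$W\,\partial_\kappa\Psi+W'\,(\Psi+X\partial_X\Psi)=0$$
holds at $\kappa=\bar\kappa$ for uncountably many $X$.

The coefficients $F(\omega_r)$ in (C.1) are nonzero and decay exponentially, while $\mu_r'(\bar\kappa)=O(1+|r|)$. The left side is therefore real analytic in $\log X$, and so vanishes identically. Its Fourier coefficients give
$$W(\bar\kappa)\mu_r'(\bar\kappa)+W'(\bar\kappa)(1+\mathrm i\omega_r)\mu_r(\bar\kappa)=0,\qquad r\in\mathbb Z.$$
The case $r=0$ gives $W'(\bar\kappa)=0$, so $\bar\kappa=\kappa^\star$. The case $r=1$ then gives $\mu_1'(\kappa^\star)=0$, contrary to assumption. ∎
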